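# A STEEP-BARRIER INTERIOR TRUST REGION APPROACH FOR MINIMIZATION SUBJECT TO BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a strictly feasible trust region method for minimizing a smooth function subject to bounds. Its subproblems are ellipsoidal trust region problems and linear systems. For a twice continuously differentiable objective with a compact level set, every limit point satisfies the first-order conditions and has a positive semidefinite reduced Hessian. If one limit point satisfies the second-order sufficient condition and the Hessian is Lipschitz continuous, convergence is quadratic. Nondegeneracy is not assumed. For a strongly convex objective with Lipschitz Hessian on a bounded box, and parameters chosen from the problem constants, we also bound the work done before quadratic convergence begins. The bound does not involve the multipliers. As a consequence, a bound-constrained quadratic program whose Hessian is a symmetric nonsingular M-matrix is solved to accuracy $\tau$ with $O(\log^2(U/\tau))$ linear systems, where $U$ bounds the data and the inverse Hessian. The best earlier bound known to us grows like $n^{1/3}$.

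**Key words.** trust region method, interior-point method, degeneracy, iteration bound, M-matrix

**AMS subject classifications.** 65K05, 90C30, 90C51

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in\Re^n} f(x),\qquad l\le x\le u, \tag{1.1}$$

where $l<u$ and some bounds may be infinite. The feasible box is $\mathcal F$, and $g$ and $H$ are the gradient and Hessian of $f$.

Coleman and Li [5, Theorems 3.10 and 3.11] showed that (1.1) can be solved without quadratic programming subproblems. Their limit points are first-order points. If all limit points are nondegenerate, one of them satisfies the second-order necessary conditions. Convergence is quadratic at a nondegenerate limit point whose reduced Hessian is nonsingular. These results are asymptotic: they do not say how much work precedes the quadratic phase. At a degenerate solution there may be no such phase. For $f(x)=x^2$ on $x\ge0$, their Newton step only halves $x$.

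We obtain the same conclusions without nondegeneracy (Theorem 3.4), and for strongly convex problems we make them quantitative (Theorem 3.7). For a strongly convex quadratic on a bounded box, the number of linear systems needed to reach accuracy $\tau$ is

$$O\big(\chi^2\Lambda^2+\log\log(1/\tau)\big). \tag{1.2}$$

Here $\chi$ is a maximum-norm condition measure, equal to 1 for every diagonally dominant Hessian. The quantity $\Lambda$ is logarithmic in the problem constants and in $1/\max\{\tau,\gamma\}$, where $\gamma$ is the distance from the solution to the nearest inactive bound. Nonquadratic objectives add one explicit term.

The removal of nondegeneracy has precedents. Heinkenschloss, Ulbrich, and Ulbrich [11] and Kanzow and Klug [12] modify the scaling of [5] and prove local quadratic convergence under the strong second-order sufficient condition. Second-order convergence without nondegeneracy appears in [9]. Our local step uses the identification technique of Facchinei, Fischer, and Kanzow [8], in the manner of [6]. We regard Theorem 3.4 as an adaptation of these ideas.

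The new result is the bound (1.2). Worst-case bounds for general nonconvex problems, such as [14, 15, 18], are powers of $1/\tau$. For convex quadratics, classical path following solves $\tilde O(\sqrt n)$ linear systems [13], where $\tilde O$ hides logarithms. For M-matrices and nonnegativity constraints, Chandrasekaran's method solves at most $n$ systems [1], and Vladu [17] reduced the interior-point count to $\tilde O(n^{1/3})$. To our knowledge this is the best previous count. Corollary 4.2 removes the power of $n$ and allows two-sided bounds. For graph Laplacians, Chen, Peng, and Wang [2] already attain nearly linear running time by recursive combinatorial preconditioning. Our claim concerns the number of linear systems.

The method uses an inverse power barrier, a classical device [7, 10, 16]. We take its exponent to be logarithmically large and measure progress in the maximum norm. That norm was used for Newton steps with diagonally dominant Hessians in [4]. We show that, with these choices, one Newton step allows the barrier weight to be reduced by a factor that has no explicit dependence on $n$.

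The method is described in §2 and analyzed in §3. Diagonally dominant problems are treated in §4. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $\|\cdot\|_2$ is the Euclidean norm. A subscript $*$ denotes evaluation at $x_*$.

## 2. Trust region method for bound-constrained problems.

Let $P$ be the projection onto $\mathcal F$, and set

$$d_i(x)=\min\{x_i-l_i,\;u_i-x_i\},\qquad \pi(x)=\|x-P(x-g(x))\|.$$

The $i$th component of $x-P(x-g)$ has modulus $\min\{g_i,x_i-l_i\}$ if $g_i\ge0$, and $\min\{-g_i,u_i-x_i\}$ otherwise. Thus the first-order conditions read $\pi(x_*)=0$.

Let $Free_*=\{i:d_i(x_*)>0\}$. The *reduced Hessian* is the principal submatrix of $H_*$ on $Free_*$. A first-order point satisfies the *second-order sufficient condition* if

$$z^TH_*z>0\quad\text{for every feasible direction } z\ne0 \text{ at } x_* \text{ with } g_*^Tz=0. \tag{2.1}$$

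Condition (2.1) implies that the reduced Hessian is positive definite. At a nondegenerate point, where $g_{*i}\neq0$ for all $i\notin Free_*$, the two are equivalent.

**DEFINITION 2.1.** *For $0<t\le1$ let $\mathcal I_t(x)=\{i:d_i(x)>\sqrt t\}$. A strictly feasible point $x$ is* $t$-critical *if $\pi(x)\le t$ and $H_{\mathcal I\mathcal I}(x)+tI\succeq0$, where $\mathcal I=\mathcal I_t(x)$.*

### 2.1. Following a steep barrier.

Fix $p\ge2$ and $\eta,\kappa\in(0,1]$. For $\epsilon>0$ and strictly feasible $y$, define

$$F_\epsilon(y)=f(y)+\frac{\epsilon^p}{p-1}\sum_{i=1}^n\Big[(y_i-l_i)^{1-p}+(u_i-y_i)^{1-p}\Big],$$

$$\alpha_i=\Big(\frac{\epsilon}{y_i-l_i}\Big)^p,\qquad \beta_i=\Big(\frac{\epsilon}{u_i-y_i}\Big)^p,\qquad w_i=\alpha_i+\beta_i .$$

Terms belonging to infinite bounds are zero. The gradient and Hessian of $F_\epsilon$ are

$$r=g-\alpha+\beta,\qquad M=H+C,\qquad C=\operatorname{diag}\Big(\frac{p\alpha_i}{y_i-l_i}+\frac{p\beta_i}{u_i-y_i}\Big).$$

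If $r_i=0$ and only $l_i$ is finite, then $C_{ii}=p\,g_i/(y_i-l_i)$. This is $p$ times the diagonal term in the model of [5].

**DEFINITION 2.2.** *A strictly feasible point $y$ is* $\epsilon$-central *if $M+\epsilon I\succeq0$ and*

$$|r_i|\le\eta(w_i+\kappa\epsilon),\qquad 1\le i\le n. \tag{2.2}$$

Central points are computed from the subproblem

$$\min_s\Big\{\psi(s)=r^Ts+\tfrac12s^TMs:\ \|Ds\|_2\le\Delta\Big\},\qquad D=\operatorname{diag}\big(1/\min\{d_i,\epsilon\}\big). \tag{2.3}$$

> **Algorithm 1. Generating central points**
>
> Choose $\epsilon_0>0$ and a strictly feasible $y_0$. Set $y=y_0$.
>
> For $j=0,1,\ldots$
>
> 1. Set $\epsilon=\epsilon_j=\epsilon_0(1+\eta)^{-j/p}$.
> 2. While $y$ is not $\epsilon$-central: solve (2.3) for $\Delta=\sqrt n,\ \sqrt n/2,\ldots$ until $y+s$ is strictly feasible and $F_\epsilon(y+s)-F_\epsilon(y)\le\frac12\psi(s)$; then replace $y$ by $y+s$.
> 3. Set $z_j=y$.

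### 2.2. The complete method.

Given $x$ and $t$, let $\mathcal I=\mathcal I_t(x)$ and let $\mathcal J$ be its complement. Let $b$ be the vector of bounds nearest to $x_{\mathcal J}$. If $H_{\mathcal I\mathcal I}(x)\succ0$, define $s$ by

$$s_{\mathcal J}=b-x_{\mathcal J},\qquad (g+Hs)_{\mathcal I}=0. \tag{2.4}$$

If also $\|s\|\le\sqrt t$, the *Newton point* $x^N$ is defined by

$$x^N_{\mathcal I}=x_{\mathcal I}+s_{\mathcal I},\qquad x^N_{\mathcal J}=b+\|s\|(x_{\mathcal J}-b). \tag{2.5}$$

This point is strictly feasible, and $\|x^N-x\|\le\sqrt t$.

> **Algorithm 2. The complete method**
>
> Let $t_k=2^{-k}$, and let $x_0$ be the first $t_0$-critical point produced by Algorithm 1.
>
> For $k=0,1,\ldots$
>
> 1. If the Newton point of $(x_k,t_k)$ is defined and is $t_{k+1}$-critical, take it as $x_{k+1}$.
> 2. Otherwise resume Algorithm 1 at the last $z_j$ computed. Take the first $t_{k+1}$-critical point among $z_j,z_{j+1},\ldots$ as $x_{k+1}$.

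We make two standing assumptions.

**(AS.1)** $f$ is twice continuously differentiable on $\mathcal F$.

**(AS.2)** The set $\mathcal L=\{x\in\mathcal F:f(x)\le F_{\epsilon_0}(y_0)\}$ is compact.

The level in (AS.2) may exceed the level $f(y_0)$ used in [5], by an amount that tends to zero with $\epsilon_0$. Unlike the method of [5], Algorithm 2 need not decrease $f$ at every iteration.

The iteration bound needs a third assumption.

**(AS.3)** There are constants $R,\Gamma,K,\chi\ge1$ and $L\ge0$ with the following properties. First, $\|u-l\|\le R$, and $\|H(x)-H(y)\|\le L\|x-y\|$ on $\mathcal F$. Second, every matrix $B$ in the convex hull of $\{H(x):x\in\mathcal F\}$ is positive definite and satisfies

$$\|B\|\le\Gamma,\qquad\|(B+Z)^{-1}\|\le K,\qquad\|(B+Z)^{-1}Z\|\le\chi \tag{2.6}$$

for all diagonal $Z\succeq0$.

Such constants exist for every strongly convex $f$ with Lipschitz Hessian on a bounded box. If $H\succeq\lambda I$, one may take $K=\max\{1,\sqrt n/\lambda\}$ and $\chi=1+K\Gamma$. Section 4 gives much better values.

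## 3. Convergence properties.

The main results are Theorems 3.4 and 3.7. We first check that the method is well defined.

**LEMMA 3.1.** *Assume* (AS.1) *and* (AS.2). *Step 2 of Algorithm 1 always terminates, and $z_j\in\mathcal L$. For each $t\in(0,1]$, the point $z_j$ is $t$-critical for all large $j$.*

*Proof.* Neither a step nor a reduction of $\epsilon$ increases $F_\epsilon(y)$. Since $f\le F_\epsilon$, all points $y$ lie in $\mathcal L$.

Fix $\epsilon$. Since $f$ is bounded below on $\mathcal L$, the barrier term stays bounded. Hence the points $y$ lie in a compact subset of the interior of $\mathcal F$, on which $M$, $D$, and $D^{-1}$ are bounded.

At a noncentral point, either $\|r\|>\eta\kappa\epsilon$ or $M$ has an eigenvalue below $-\epsilon$. A step along $-r$, or along a suitably signed eigenvector, shows that the solution of (2.3) satisfies $\psi(s)\le-c\Delta^2$ for small $\Delta$, with a uniform constant $c>0$. The Taylor error is uniformly $o(\Delta^2)$, and $y+s$ is strictly feasible when $\Delta<1$. Thus all radii below a fixed threshold are accepted, and each step reduces $F_\epsilon$ by at least a fixed amount. The loop is therefore finite.

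At a central point, (2.2) gives

$$g_i\le2\alpha_i+\kappa\epsilon,\qquad -g_i\le2\beta_i+\kappa\epsilon. \tag{3.1}$$

If $y_i-l_i>t$, then $g_i\le2(\epsilon/t)^p+\kappa\epsilon$, and similarly at the upper bound. Hence $\pi(z_j)\le t$ for large $j$. For $i\in\mathcal I_t(z_j)$ we have $C_{ii}\le2p\epsilon_j^p\,t^{-(p+1)/2}$, which tends to zero. The curvature condition of Definition 2.1 then follows from $M+\epsilon_jI\succeq0$. □

For a first-order point $x_*$, let $\gamma$ be the least positive number among the $x_{*i}-l_i$ and $u_i-x_{*i}$. It may be infinite.

**LEMMA 3.2.** *Let $x_*$ be a first-order point, let $x$ be strictly feasible, and put $e=\|x-x_*\|$. Suppose that $2e\le\sqrt t\le\gamma/2$. Then $\mathcal I=\mathcal I_t(x)$ equals $Free_*$, and $b=x_{*\mathcal J}$.*

*Suppose further that $H_{\mathcal I\mathcal I}(x)\succ0$ and that*

$$\xi\stackrel{\rm def}{=}\|H_{\mathcal I\mathcal I}(x)^{-1}\|\,\|g_*-g(x)-H(x)(x_*-x)\|\le e.$$

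*Then $x^N$ is defined, and $\|x^N-x_*\|\le\max\{\xi,2e^2\}$.*

*Proof.* A bound that is active at $x_*$ is within $\sqrt t/2$ of $x$. Every other bound is at distance at least $\gamma-e>\sqrt t$. This proves the first claim.

By (2.4), $(x+s-x_*)_{\mathcal J}=0$. Since $g_{*\mathcal I}=0$,

$$H_{\mathcal I\mathcal I}(x)\,(x+s-x_*)_{\mathcal I}=\big[g_*-g(x)-H(x)(x_*-x)\big]_{\mathcal I}.$$

Therefore $\|x+s-x_*\|\le\xi$ and $\|s\|\le2e\le\sqrt t$. Now apply (2.5). □

The next error bound is standard. We include its short proof.

**LEMMA 3.3.** *If the first-order point $x_*$ satisfies* (2.1), *then there is a constant $E$ with $\|x-x_*\|\le E\pi(x)$ for all feasible $x$ near $x_*$.*

*Proof.* Otherwise there are feasible points $x\to x_*$ with $e=\|x-x_*\|>0$, $\pi(x)=o(e)$, and $(x-x_*)/e\to z\ne0$. Let $\tilde x=P(x-g(x))$, so that $\tilde x=x+o(e)$. The projection inequality gives

$$g(x)^T(\tilde x-x_*)\le(x-\tilde x)^T(\tilde x-x_*)=o(e^2).$$

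Hence

$$g_*^T(\tilde x-x_*)+(x-x_*)^TH_*(\tilde x-x_*)\le o(e^2).$$

The first term is nonnegative. Division by $e$ gives $g_*^Tz=0$, and division by $e^2$ gives $z^TH_*z\le0$. Since $z$ is a feasible direction, this contradicts (2.1). □

**THEOREM 3.4.** *Assume* (AS.1) *and* (AS.2), *and let $\{x_k\}$ be generated by Algorithm 2 with any admissible parameters. Then*

(i) *$\{x_k\}$ is strictly feasible and bounded, and $\pi(x_k)\to0$;*

(ii) *the reduced Hessian is positive semidefinite at every limit point;*

(iii) *if some limit point $x_*$ satisfies* (2.1), *then the Newton point is eventually always accepted and $x_k\to x_*$ Q-superlinearly. The convergence is Q-quadratic if $H$ is Lipschitz continuous near $x_*$.*

*Proof.* (i) Each $x_k$ is $t_k$-critical and lies within $\sum_j\sqrt{t_j}$ of $\mathcal L$.

(ii) Along a subsequence converging to $x_*$, eventually $Free_*\subseteq\mathcal I_{t_k}(x_k)$. Pass to the limit in the curvature condition of Definition 2.1.

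(iii) Choose a ball about $x_*$ and constants $E,\Gamma'$ such that, at feasible points of the ball,

$$e\le E\pi(x),\qquad\pi(x)\le\Gamma'e,$$

and the submatrix of $H(x)$ on $Free_*$ is positive definite. Let $\theta=\min\{1/2,\,1/(2\Gamma'E)\}$. With $\mathcal I=Free_*$ we have $\xi=o(e)$, so we may shrink the ball until $\max\{\xi,2e^2\}\le\theta e$ on it.

Take $k$ with $x_k$ in the ball, $E\sqrt{t_k}\le1/2$, and $\sqrt{t_k}\le\gamma/2$. Then $e\le Et_k\le\sqrt{t_k}/2$, and Lemma 3.2 gives

$$\|x^N-x_*\|\le\theta e\le Et_{k+1},\qquad\pi(x^N)\le\Gamma'\theta Et_k\le t_{k+1}.$$

The first part of Lemma 3.2 also applies to $(x^N,t_{k+1})$. Thus $\mathcal I_{t_{k+1}}(x^N)=Free_*$, and $x^N$ is accepted. The argument now repeats at $k+1$. The rates follow from $\xi=o(e)$, and from $\xi=O(e^2)$ when $H$ is Lipschitz continuous. □

By (ii), condition (2.1) holds at any nondegenerate limit point with a nonsingular reduced Hessian. Part (iii) therefore covers the limit points considered in [5, Theorem 3.11].

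We turn to the iteration bound. Under (AS.3), problem (1.1) has a unique first-order point $x_*$. We choose

$$y_0=\frac{l+u}2,\qquad\epsilon_0=R,\qquad\kappa=\frac1{pK},\qquad\eta=\frac1{1500\,\chi^2(1+LKR/p)}. \tag{3.2}$$

The following lemma is the central step. When $p$ is large, a variable farther than $2\epsilon$ from its bounds is barely affected by the barrier, and a variable closer than $\epsilon/2$ is held almost fixed by it. All other variables have distances within a factor of two of $\epsilon$. A maximum-norm bound on the Newton step therefore controls the *relative* change in every distance.

**LEMMA 3.5.** *Assume* (AS.1), (AS.3), *and* (3.2). *Let $j\ge1$, and suppose that*

$$2^p\ge\Gamma R,\qquad2^{1-p}\le\kappa\epsilon_j. \tag{3.3}$$

*Then Algorithm 1 obtains $z_j$ from $z_{j-1}$ by solving at most one subproblem* (2.3). *The solution of that subproblem is the Newton step $s=-M^{-1}r$.*

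*Proof.* All quantities are evaluated at $y=z_{j-1}$ and $\epsilon=\epsilon_j$. We may assume that $y$ is not $\epsilon$-central.

Passing from $\epsilon_{j-1}$ to $\epsilon$ divides $\alpha$ and $\beta$ by $1+\eta$, and so changes $r_i$ by at most $\eta w_i$. Since $y$ was central and $\epsilon_{j-1}\le(1+\eta)\epsilon$,

$$|r_i|\le\eta(1+\eta)(w_i+\kappa\epsilon)+\eta w_i\le3\eta(w_i+\kappa\epsilon). \tag{3.4}$$

*The length of the step.* The nearer bound contributes at least half of $w_i$. Hence

$$C_{ii}\ge\frac{p\,w_i}{2d_i}. \tag{3.5}$$

If $d_i\le2\epsilon$, this gives $w_i\le4\epsilon C_{ii}/p$. If $d_i>2\epsilon$, then $w_i\le2^{1-p}\le\kappa\epsilon$. By (3.4), we may therefore write

$$r=Cv+v',\qquad\|v\|\le12\eta\epsilon/p,\qquad\|v'\|\le6\eta\kappa\epsilon.$$

Apply (2.6) with $Z=C$, and use $K\kappa=1/p$. We obtain

$$\|s\|\le\chi\|v\|+K\|v'\|\le18\chi\eta\epsilon/p. \tag{3.6}$$

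*The relative change in the distances.* Put $\sigma=36\chi\eta$, so that $\sigma\le0.024$. We claim that

$$|s_i|\le\frac\sigma p\min\{d_i,\epsilon\},\qquad1\le i\le n. \tag{3.7}$$

For $d_i\ge\epsilon/2$ this follows from (3.6). Suppose that $d_i<\epsilon/2$. Since $\kappa\le1\le\Gamma$, we have $w_i\ge2^p\ge\Gamma\epsilon\ge\kappa\epsilon$. Row $i$ of $(H+C)s=-r$ gives

$$C_{ii}|s_i|\le|r_i|+\Gamma\|s\|\le6\eta w_i+18\chi\eta w_i/p\le15\chi\eta w_i.$$

By (3.5), $|s_i|\le30\chi\eta d_i/p$. This proves (3.7).

It follows that $y+s$ is strictly feasible and $\|Ds\|_2<\sqrt n$. Since $M\succ0$, the step $s$ is the unique solution of (2.3) for $\Delta=\sqrt n$.

*Acceptance.* Let $y'$ lie on the segment from $y$ to $y+s$. By (3.7),

$$C(y')\preceq(1-\sigma/p)^{-p-1}C\preceq(1+2\sigma)C.$$

For a symmetric matrix, the spectral norm is at most the maximum norm. Thus $I\preceq KH$, and

$$H(y')\preceq H+L\|s\|I\preceq(1+LK\|s\|)H\preceq1.012\,H$$

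by (3.2) and (3.6). Therefore $\nabla^2F_\epsilon(y')\preceq1.05\,M$, and

$$F_\epsilon(y+s)-F_\epsilon(y)\le-0.475\,s^TMs=0.95\,\psi(s).$$

The step is accepted.

*Centrality.* For $|a|\le\sigma/p$, Taylor's theorem gives

$$|(1+a)^{-p}-1+pa|\le\frac{p(p+1)}2\,a^2(1-\sigma/p)^{-p-2}\le\frac{3\sigma^2}{4(1-2\sigma)}\le\sigma^2,$$

and convexity gives $(1+a)^{-p}\ge1-\sigma$. Apply these estimates with $a=s_i/(y_i-l_i)$ and with $a=-s_i/(u_i-y_i)$. Let a superscript $+$ denote evaluation at $y+s$. Since $r+Ms=0$,

$$|r_i^+|\le\sigma^2w_i+\tfrac12L\|s\|^2,\qquad w_i^+\ge(1-\sigma)w_i.$$

By (3.2) and (3.6),

$$\frac{\sigma^2}{1-\sigma}\le\frac{1296\chi^2\eta}{0.976}\,\eta\le\eta,\qquad
\tfrac12L\|s\|^2\le\frac{162\chi^2\eta LKR}{p}\,\eta\kappa\epsilon\le\eta\kappa\epsilon.$$

Thus (2.2) holds at $y+s$. The curvature condition holds by convexity. □

The next lemma is the box form of the error bound of Chen and Xiang [3]. Its proof does not use the boundedness of $\mathcal F$.

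**LEMMA 3.6.** *Under* (AS.1) *and* (AS.3), *$\|x-x_*\|\le(K+\chi)\pi(x)$ for all $x\in\mathcal F$.*

*Proof.* Write $g(x)-g_*=B(x-x_*)$, where $B$ is the average of the Hessian on the segment from $x_*$ to $x$. Each component of $P$ is nondecreasing and nonexpansive. Hence

$$x-P(x-g(x))=(I-\Theta+\Theta B)(x-x_*)$$

for some diagonal $\Theta$ with entries in $[0,1]$.

If $\Theta\succ0$, put $Z=\Theta^{-1}-I$. Then

$$(I-\Theta+\Theta B)^{-1}=(B+Z)^{-1}(I+Z),$$

so $\|z\|\le(K+\chi)\|(I-\Theta+\Theta B)z\|$ for every $z$. By continuity, this inequality also holds for singular $\Theta$. □

Define

$$E=K+\chi,\qquad Q=2+\tfrac12KL,\qquad t_*=\min\Big\{\frac{\gamma^2}4,\ \frac1{2(2+\Gamma)QE^2}\Big\}.$$

**THEOREM 3.7.** *Assume* (AS.1) *and* (AS.3). *Let $0<\tau\le1/4$ and $\bar t=\max\{\tau/E,t_*\}$. Run Algorithm 2 with the parameters* (3.2) *and an exponent $p$ satisfying*

$$2^p\ge\max\big\{\Gamma R,\ \ 1500\chi^2(1+LKR)\|g(y_0)\|,\ \ (16K/\bar t\,)^2\big\}. \tag{3.8}$$

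*Then*

(i) *whenever $t_k\le t_*$, the Newton point is accepted, $Q\|x_k-x_*\|\le1/4$, and*

$$\|x_{k+1}-x_*\|\le Q\|x_k-x_*\|^2;$$

(ii) *an iterate with $\|x_k-x_*\|\le\tau$ is found after solving at most*

$$N=1+3000\,\chi^2(p+LKR)\ln\frac{4R}{\bar t}+\Big\lceil\log_2\frac1{\bar t}\Big\rceil+\Big\lceil\log_2\log_2\frac1\tau\Big\rceil$$

*linear systems. The matrix of each system is a Hessian plus a positive diagonal matrix, or a principal submatrix of a Hessian. Apart from $y_0$, the functions $f$, $g$, and $H$ are evaluated at no more than $N$ points.*

*Proof.* Since $f$ is convex, the curvature tests in Definitions 2.1 and 2.2 always hold and need not be carried out.

(i) Put $t=t_k$ and $e=\|x_k-x_*\|$. Lemma 3.6 gives $e\le Et$. The definition of $t_*$ then gives $2e\le\sqrt t\le\gamma/2$ and $Qe\le1/4$.

In (2.6), take $Z_{ii}=0$ on $\mathcal I$ and let $Z_{ii}\to\infty$ on $\mathcal J$. This shows that $\|H_{\mathcal I\mathcal I}^{-1}\|\le K$. Thus $\xi\le\frac12KLe^2\le e$, and Lemma 3.2 yields $\|x^N-x_*\|\le Qe^2$. Finally,

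$$\pi(x^N)\le(2+\Gamma)\|x^N-x_*\|\le(2+\Gamma)QE^2t^2\le t/2,$$

so $x^N$ is accepted.

(ii) At $(y_0,\epsilon_0)$ we have $\alpha=\beta$ and $w_i\ge2^{p+1}$. By (3.8), $\|r\|=\|g(y_0)\|\le\eta2^p$. Hence $y_0$ is central and $z_0=y_0$.

Let $\bar j$ be the first index with $\epsilon_{\bar j}\le\bar t/4$. Then $\epsilon_{\bar j}>\bar t/8$. Since $\ln(1+\eta)\ge\eta/2$,

$$\bar j\le1+\frac{2p}\eta\ln\frac{4R}{\bar t}=1+3000\,\chi^2(p+LKR)\ln\frac{4R}{\bar t}. \tag{3.9}$$

Condition (3.8) implies $p\ge8$, and therefore $2^p/p\ge2^{p/2}\ge16K/\bar t$. Consequently (3.3) holds for $1\le j\le\bar j$. By Lemma 3.5, the points $z_1,\ldots,z_{\bar j}$ cost at most $\bar j$ linear systems.

Consider $y=z_{\bar j}$ and $\epsilon=\epsilon_{\bar j}$. If $y_i-l_i>2\epsilon$, then (3.1) and (3.3) give $g_i\le2^{1-p}+\kappa\epsilon\le2\epsilon$. The same argument applies at the upper bound. Hence

$$\pi(z_{\bar j})\le2\epsilon_{\bar j}\le\bar t/2.$$

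Let $\bar k=\lceil\log_2(1/\bar t)\rceil$, so that $\bar t/2<t_{\bar k}\le\bar t$. The point $z_{\bar j}$ is $t_k$-critical for every $k\le\bar k$. Algorithm 2 therefore reaches $x_{\bar k}$ without going beyond $z_{\bar j}$, and solves at most $\bar k$ systems (2.4) on the way.

If $\bar t=\tau/E$, then $\|x_{\bar k}-x_*\|\le\tau$ by Lemma 3.6. Otherwise $t_{\bar k}\le t_*$, and (i) gives

$$Q\|x_{\bar k+m}-x_*\|\le4^{-2^m}$$

at a cost of $m$ further systems. Take $m=\lceil\log_2\log_2(1/\tau)\rceil$ and add (3.9). □

To read off the order of $N$, put

$$\Lambda=\ln\Big[\chi K\Gamma R\,(2+L)\,(1+\|g(y_0)\|)\Big(2+\frac1{\max\{\tau,\gamma\}}\Big)\Big].$$

Both $\ln(4R/\bar t)$ and the least $p$ satisfying (3.8) are $O(\Lambda)$. With that $p$,

$$N=O\big(\chi^2(\Lambda+LKR)\Lambda+\log\log(1/\tau)\big), \tag{3.10}$$

where the implied constant is absolute. For $L=0$ this is (1.2).

The number $\gamma$ need not be known. Choosing $p$ with $\tau/E$ in place of $\bar t$ always satisfies (3.8), and gives (3.10) with $\tau$ in place of $\max\{\tau,\gamma\}$. In neither case is a lower bound on the multipliers needed.

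## 4. Diagonally dominant Hessians.

The bound (3.10) is strongest when $\chi$ is small. The discrete maximum principle gives an important class with $\chi=1$.

**LEMMA 4.1.** *Let $B\succ0$ satisfy $B_{ii}-\sum_{j\ne i}|B_{ij}|\ge\delta\ge0$ for all $i$. Then $\|(B+Z)^{-1}Z\|\le1$ for every diagonal $Z\succeq0$. If $\delta>0$, then also $\|(B+Z)^{-1}\|\le1/\delta$.*

*Proof.* For any $z$, choose $i$ with $|z_i|=\|z\|$. Then

$$|((B+Z)z)_i|\ge(\delta+Z_{ii})\|z\|.$$

This proves the second claim. If $Z\succ0$ and $(B+Z)z=Zv$, it also gives $\|z\|\le|v_i|$. The first claim for $Z\succeq0$ follows by continuity. □

For a symmetric matrix $H$ with positive diagonal, let $\bar H$ have the same diagonal and off-diagonal entries $-|H_{ij}|$. The condition $\bar H\succ0$ holds whenever such an $H$ is strictly diagonally dominant. It also holds for every symmetric nonsingular M-matrix, since then $\bar H=H$.

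**COROLLARY 4.2.** *Let $f(x)=c^Tx+\frac12x^THx$ with $\bar H\succ0$, and allow infinite bounds. Suppose a number $U\ge2$ is known that bounds $\|H\|$, $\|\bar H^{-1}\|$, $\|c\|$, and the moduli of the finite bounds. Then, for $0<\tau\le1/4$, a strictly feasible $x$ with $\|x-x_*\|\le\tau$ can be computed by solving $O(\log^2(U/\tau))$ linear systems. The implied constant is absolute, and no system has nonzero off-diagonal entries outside those of $H$.*

*Proof.* Solve $\bar Hh=(1,\ldots,1)^T$. Since $\bar H$ is a nonsingular M-matrix, $h\ge0$. Moreover,

$$H_{ii}h_i=1+\sum_{j\ne i}|H_{ij}|h_j,$$

so $1/U\le h_i\le U$.

Substitute $x=\operatorname{diag}(h)x'$. In row $i$ of the new Hessian, the diagonal entry exceeds the sum of the moduli of the other entries by $h_i$. This Hessian is therefore positive definite. By Lemma 4.1 we may take

$$\chi=1,\qquad K=U,\qquad\Gamma=U^3,\qquad L=0.$$

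Apply Lemma 3.6 to the new problem at the feasible point nearest the origin. It bounds the norm of the solution by a fixed power of $U$. Hence the infinite bounds can be replaced by inactive finite bounds of size $U^{O(1)}$, without changing the solution. Then $R$ and $\|g(y_0)\|$ are also $U^{O(1)}$. Now apply Theorem 3.7 with accuracy $\tau/U$. □

Theorem 3.7 also covers nonlinear obstacle problems. Let $A$ be the standard finite difference matrix of the negative Dirichlet Laplacian on the unit square, with mesh width $h$. Consider

$$f(x)=\tfrac12x^TAx+\sum_i\phi(x_i)+c^Tx,$$

where $\phi$ is convex and $\phi''$ is Lipschitz continuous. Suppose that $c$, $l$, and $u$ are bounded independently of $h$.

Every Hessian is diagonally dominant. For diagonal $Z\succeq0$ we have $0\le(A+Z)^{-1}\le A^{-1}$ entrywise. Comparison with the grid function $a(1-a)/2$, where $a$ is the first coordinate, gives $\|A^{-1}\|\le1/8$. Thus $\chi=K=1$, the constants $L$ and $R$ are independent of $h$, and $\Gamma$ and $\|g(y_0)\|$ are $O(h^{-2})$. The method reaches accuracy $\tau$ with $O(\log^2(1/(h\tau)))$ linear systems. No regularity of the obstacles or of the contact set is required.

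## 5. Conclusions.

We have described an interior trust region method with the convergence properties established by Coleman and Li, and without their nondegeneracy assumption. For strongly convex problems satisfying (AS.3), we have also bounded the work that precedes quadratic convergence. For quadratic programs with M-matrix Hessians, the count is the square of a logarithm of the data and the accuracy, where the earlier counts known to us contain a power of the dimension.

The iteration bound does not extend to nonconvex objectives, for which Theorem 3.4 remains asymptotic. For a general convex problem, $\chi^2$ may exceed $\sqrt n$, and classical path following may then have the better guarantee. The parameters (3.2) require upper bounds on the problem constants. We have not optimized the numerical constants or carried out numerical experiments.

## REFERENCES

[1] R. CHANDRASEKARAN, *A special case of the complementary pivot problem*, Opsearch, 7 (1970), pp. 263–268.

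[2] L. CHEN, R. PENG, AND D. WANG, *$\ell_2$-norm flow diffusion in near-linear time*, in Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021.

[3] X. CHEN AND S. XIANG, *Computation of error bounds for P-matrix linear complementarity problems*, Math. Programming, 106 (2006), pp. 513–525.

[4] M. B. COHEN, A. MĄDRY, D. TSIPRAS, AND A. VLADU, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, in Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.

[5] T. F. COLEMAN AND Y. LI, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[6] A. N. DARYINA, A. F. IZMAILOV, AND M. V. SOLODOV, *A class of active-set Newton methods for mixed complementarity problems*, SIAM J. Optim., 15 (2004), pp. 409–429.

[7] D. DEN HERTOG, C. ROOS, AND T. TERLAKY, *Inverse barrier methods for linear programming*, RAIRO Rech. Opér., 28 (1994), pp. 135–163.

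[8] F. FACCHINEI, A. FISCHER, AND C. KANZOW, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[9] F. FACCHINEI AND S. LUCIDI, *Convergence to second order stationary points in inequality constrained optimization*, Math. Oper. Res., 23 (1998), pp. 746–766.

[10] A. V. FIACCO AND G. P. MCCORMICK, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[11] M. HEINKENSCHLOSS, M. ULBRICH, AND S. ULBRICH, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Programming, 86 (1999), pp. 615–635.

[12] C. KANZOW AND A. KLUG, *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*, Comput. Optim. Appl., 35 (2006), pp. 177–197.

[13] M. KOJIMA, S. MIZUNO, AND A. YOSHISE, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Programming, 44 (1989), pp. 1–26.

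[14] M. O'NEILL AND S. J. WRIGHT, *A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees*, arXiv:1904.03563, 2019.

[15] Y. PEI, Y. LIN, M. S. LOUZEIRO, AND D. ZHU, *A second-order algorithm based on affine scaling interior-point methods for nonlinear optimization with bound constraints*, arXiv:2603.05022, 2026.

[16] A. SCHIELA, *Barrier methods for optimal control problems with state constraints*, SIAM J. Optim., 20 (2009), pp. 1002–1031.

[17] A. VLADU, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, in Proc. 57th ACM Symposium on Theory of Computing, 2025.

[18] Y. XIE AND S. J. WRIGHT, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989, 2021.
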